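# Online Decentralized Projection-Free Learning: The optimal convergence gap with one oracle call per round

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study agents on a network that face smooth, possibly non-convex losses and access their constraint set through linear optimization. Mitra, Thang, Nguyen, Trystram and Youssef bounded the convergence gap by $O(T^{-1/2})$ for exact gradients and by $O(T^{-1/4})$ for stochastic gradients, using order $T$ oracle calls, gradients and communications per round. We obtain $O(T^{-1/2})$ with one oracle call, one stochastic gradient and one communication per round. The best published rate for this budget was $O(T^{-1/3})$, even for a single agent with convex losses. The exponents of the horizon, the dimension and the spectral gap in our bound are each best possible.

## 1 Introduction

Sensors that learn from their own data streams can afford little computation and little communication between two decisions. Projection-free methods suit them because linear optimization is often much cheaper than projection. That saving disappears if the number of linear optimizations per decision grows with the horizon. This paper shows that, for smooth losses, one is enough.

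**Problem setting.** There are $n$ agents on a connected graph and a compact convex set $\mathcal K\subset\mathbb R^d$. In round $t\le T$, agent $i$ plays $x_i^t\in\mathcal K$, queries a stochastic gradient of its loss $f_i^t$ at one point of $\mathcal K$, and exchanges one message with its neighbors. The losses are fixed in advance and unknown to the agents. With $F^t=\frac1n\sum_j f_j^t$, the *convergence gap* of [1] is

$$\mathrm{Gap}_i=\max_{o\in\mathcal K}\frac1T\sum_{t=1}^T\langle\nabla F^t(x_i^t),x_i^t-o\rangle .$$

For convex losses it is an upper bound on the regret. Throughout, regret refers to $F^t$ and is divided by $T$.

### 1.1 Our contribution

Let $D$ be the diameter of $\mathcal K$, $G$ a bound on the gradient estimates, $\beta$ the smoothness constant and $\rho$ the spectral gap of the network. Theorem 1 gives every agent

$$\mathbb E\,\mathrm{Gap}_i=O\Big((G+\beta D)D\,d^{1/4}\sqrt{\tau/T}\Big),\qquad \tau=\big\lceil\rho^{-1/2}\log_2(4\sqrt n)\big\rceil .$$

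The table compares rates for smooth losses. It omits dimension factors, and omits network factors in the first two rows.

| Result | Losses | Oracle calls per round | Rate |
|---|---|---|---|
| [1], Theorem 1 | non-convex, exact gradients | $T$ | $T^{-1/2}$ |
| [1], Theorem 2 | non-convex, stochastic gradients | $T$ | $T^{-1/4}$ |
| [2], one agent | convex | 1, amortized | $T^{-1/3}$ |
| [3] | convex | 1 | $T^{-1/3}+\sqrt{\tau/T}$ |
| **Theorem 1** | non-convex, stochastic gradients | 1 | $\sqrt{\tau/T}$ |

For one agent, our rate $d^{1/4}T^{-1/2}$ is the one known for follow-the-perturbed-leader (FTPL) on *linear* losses [4, 5]. Theorem 2 attains the same rate with nearly linear arithmetic per round, at the price of an amortized oracle count. Section 3 gives the lower bounds.

### 1.2 Related Work

**Projection-free online learning.** Online Frank-Wolfe has regret $O(T^{-1/4})$ with one call per round [6]. Aggarwal [7] and Weibel et al. [8] proved that no dimension-free bound is better. The closest work to ours is that of Hazan and Minasyan [2], who average FTPL samples. For smooth convex losses they obtain $O(\sqrt d\,T^{-1/3})$ with one call per round, and they need order $\sqrt T$ calls per round to reach $T^{-1/2}$.

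One can also simulate projections by cutting planes [9], with $\widetilde O(d)$ calls and polynomial arithmetic each. Combined with blocking, this suggests a rate $\widetilde O(\sqrt{(d+\tau)/T})$. On a fixed network our bound is smaller by $d^{1/4}$ and by logarithmic factors in $T$. That route could be better when $\tau\gg\sqrt d$.

**Decentralized online optimization.** Wang et al. [10] extended [2] to networks, and Wan et al. [3] improved the network dependence. When projections are allowed, $\rho^{-1/4}T^{-1/2}$ is the optimal convex rate up to $\sqrt{\log n}$ [11]. Our communication routine is a version of the blocked accelerated gossip of [11].

**Tools.** The smoothed potential comes from Abernethy et al. [5]. Reweighting Gaussian queries to serve nearby points comes from parallel optimization [12, 13]. Lemma 3(a) is a standard importance sampling estimate [14]. The reflection step of Algorithm 2 is the lazy leader device of Kalai and Vempala [4]. What is new is the pairing of an independent anchor with an overshooting step, which permits sample reuse although the gradients depend on the samples.

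## 2 Perturbed Leader based Algorithm

We introduce two subroutines, then the main algorithm, then a faster implementation. The proofs are in the appendices.

### 2.1 Preliminaries and Notations

Norms are Euclidean. The agents know a point $x_0\in\mathcal K$ and have an oracle $\mathcal O(z)\in\arg\min_{v\in\mathcal K}\langle z,v\rangle$. The matrix $W$ is symmetric, doubly stochastic and supported on the graph. With $J=\frac1n\mathbf 1\mathbf 1^\top$, we require $\rho=1-\|W-J\|_2>0$, which holds for the weights used in [1]. Note that $\tau\ge2$.

We assume $D,G>0$, put $H=G+\beta D$, and make two assumptions.

1. Each $\nabla f_i^t$ is $\beta$-Lipschitz on $\mathcal K$.
2. The estimate $\widetilde\nabla f_i^t(x)$ is a function of $x$ and a random seed attached to $(i,t)$. It has mean $\nabla f_i^t(x)$ and norm at most $G$. The seeds are independent of each other and of the algorithm's randomness.

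Exact gradients are a special case. The appendix version of Theorem 2 in [1] also assumes bounded noise. It further needs Lipschitz estimates, which we do not.

Let $\xi\sim\mathcal N(0,I_d)$. The Gaussian width of $\mathcal K$ is $w=\mathbb E\max_{v\in\mathcal K}\langle\xi,v\rangle$. Since $2w=\mathbb E\max_{v,v'\in\mathcal K}\langle\xi,v-v'\rangle$,

$$D/\sqrt{2\pi}\le w\le D\sqrt d/2. \tag{1}$$

**Trackers.** A tracker receives one vector from each agent in each round and estimates the running sum of their network averages. Let $C_\tau$ be the Chebyshev polynomial of degree $\tau$, and set

$$Q(x)=C_\tau\Big(\frac{x}{1-\rho}\Big)\Big/C_\tau\Big(\frac1{1-\rho}\Big),$$

or $Q(x)=x$ if $\rho=1$. Divide the rounds since the tracker started into epochs of length $\tau$. Let row $i$ of $U^e$ be the sum of agent $i$'s inputs in epoch $e$. During epoch $e$, the tracker's value at agent $i$ is row $i$ of $Z^e$, and the agents use their $\tau$ exchanges to compute

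$$Z^{e+1}=Q(W)(Z^e+U^{e-1}),\qquad Z^1=U^0=0 .$$

**Pools.** Fix $\sigma>0$ and let $\varphi_u$ be the density of $\mathcal N(u,\sigma^2I)$. A *pool* $\mathcal P$ with center $c$ consists of $m$ independent points $z_\ell\sim\varphi_c$ and their answers $v_\ell=\mathcal O(z_\ell)$. For a target $u\in\mathbb R^d$, define

$$X(\mathcal P,u)=\frac{\sum_\ell\omega_\ell v_\ell}{\sum_\ell\omega_\ell}\in\mathcal K,\qquad \omega_\ell=\frac{\varphi_u(z_\ell)}{\varphi_c(z_\ell)} .$$

This estimates the expected perturbed leader $\mu(u)=\mathbb E\,\mathcal O(u+\sigma\xi)$ without any new oracle call.

### 2.2 An Algorithm with One Oracle Call per Round

The rate $T^{-1/3}$ in [2] arises because the decision stays fixed while a block of samples is collected. Reweighting a pool lets the decision move inside the block. However, gradients taken at such decisions depend on the pool, and using them to reweight the same pool would bias the estimate.

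Each agent therefore computes an *anchor* from a separate pool. Within a block, only gradients at the anchors steer the decisions. Gradients at the decisions take effect from the next block on. The resulting error is quadratic in the distance between decision and anchor. To pay for it, the agent overshoots: it multiplies the accumulated anchor gradients by a factor that decreases from 4 to 2. This produces a negative term of the same quadratic form.

> **Algorithm 1** (agent $i$)
>
> **Input:** an even block length $B=2m\ge\tau$. Set $\sigma=100HB$ and $\gamma_s=(1+s/B)/4$.
>
> Start a *global tracker*, which is never reset. For each block $k=1,2,\dots$:
>
> 1. Let $\theta_{i,k}$ be the value of the global tracker. Start a new *block tracker*.
> 2. Set the anchor $y_i=X(\mathcal P_{i,k},\theta_{i,k})$, or $y_i=x_0$ if $k=1$.
> 3. For $s=1,\dots,B$, in round $t=(k-1)B+s\le T$:
>    - Let $p_i^s$ be the value of the block tracker, and set $u_i^s=\theta_{i,k}+p_i^s/\gamma_s$.
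>    - Play $x_i^t=X(\mathcal P'_{i,k},u_i^s)$, or $x_0$ if $k=1$.
>    - Toss a fair coin. On heads set $(g_i^t,h_i^t)=(2\widetilde\nabla f_i^t(x_i^t),0)$. On tails set $(g_i^t,h_i^t)=(0,2\widetilde\nabla f_i^t(y_i))$.
>    - Feed $g_i^t$ to the global tracker and $h_i^t$ to the block tracker. Make one exchange, carrying one vector for each tracker.
>    - Draw a fresh $\xi$ and call the oracle at $\theta_{i,k}+\sigma\xi$. Store the point and the answer in $\mathcal P_{i,k+1}$ if $s\le m$, and in $\mathcal P'_{i,k+1}$ otherwise.

The agents share no randomness.

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 guarantees for every agent $i$*

$$\mathbb E\,\mathrm{Gap}_i\le H\Big(\frac{111\,wB}{T}+\frac{30\,D\tau}{B}\Big). \tag{2}$$

*Given any $\bar w\ge w$, let $B$ be the least even integer that is at least $\max\{\tau,\frac12\sqrt{D\tau T/\bar w}\}$. Then $\mathbb E\,\mathrm{Gap}_i\le171H\sqrt{D\bar w\tau/T}$. In particular, $\bar w=D\sqrt d/2$ gives*

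$$\mathbb E\,\mathrm{Gap}_i\le121\,(G+\beta D)\,D\,d^{1/4}\sqrt{\tau/T}.$$

For the unit $\ell_1$ ball used in the experiments of [1], we have $w\le\sqrt{2\ln(2d)}$, so the dimension enters only through $(\ln 2d)^{1/4}$. If $\tau$ exchanges per round are allowed, epochs of two rounds suffice. The same proof then applies with $2$ in place of $\tau$, and the network disappears from the bound.

### 2.3 Algorithm with Nearly Linear Time

Algorithm 1 spends $O(Bd)$ arithmetic operations per round on the weights. We can avoid this by moving a few samples instead of reweighting all of them. Put $\kappa=1+\sqrt{2\ln(nT^3)}$.

> **Algorithm 2** (changes to Algorithm 1)
>
> 1. Prepare no pools. At the start of block $k\ge2$, draw $2m$ independent points from $\varphi_{\theta_{i,k}}$ and call the oracle on each. The anchor is the mean of the first $m$ answers. Call the other $m$ points *particles*.
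> 2. When the target changes from $u=u_i^{s-1}$ to $u'=u_i^s$, set $\pi=\min\{1,\kappa\|u'-u\|/\sigma\}$ and $a(z)=(1-\varphi_{u'}(z)/\varphi_u(z))_+$. Inspect each particle independently with probability $\pi$. With probability $\min\{1,a(z)/\pi\}$, move an inspected particle $z$ to $u+u'-z$ and call the oracle there.
> 3. Play the mean of the oracle's answers at the current particles.

**Theorem 2.** *Algorithm 2 satisfies the bounds of Theorem 1 with an additional term $2GD/T$. In expectation, each agent makes at most $2T$ oracle calls and performs $O(dT\sqrt{\log(2nT)})$ operations outside the oracle, the gradient queries and the gossip.*

Here a scalar random draw or an elementary function evaluation counts as one operation.

## 3 Optimality

The following bounds rest on known constructions. Part (a) follows Wan et al. [11]. Part (b) uses Aggarwal's product of a cube and a simplex [7]. We prove them in Appendix C to check that they apply to our class of losses and to record the dimension.

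**Proposition 3.**

*(a) On a cycle with $n\ge4$ agents and weights $1/3$, let $T$ be a multiple of $\lfloor n/4\rfloor$. For every algorithm with one exchange per round and every agent $i$, there are linear losses with $\mathbb E\,\mathrm{Gap}_i=\Omega(GD\rho^{-1/4}T^{-1/2})$.*

*(b) Let $n=1$ and $T=4q^3$ for an integer $q\ge2$. There are a set of diameter $\sqrt6$ in dimension $d=\Theta(q^2\log q)$, a point $x_0$ and an oracle with the following property. Take any randomized algorithm that makes at most $T$ calls and plays in the convex hull of $x_0$ and the answers received. Then some convex losses with $G=\sqrt5$ and $\beta=2$ force expected regret $\Omega((d/\log d)^{1/4}T^{-1/2})$.*

Playing in this hull is unavoidable for an algorithm that learns about $\mathcal K$ only through the oracle and must always be feasible; see [7]. Hence no general guarantee of the form $O(d^a\rho^{-b}T^{-1/2})$ is possible with $a<1/4$ or $b<1/4$, even with extra logarithmic factors.

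## 4 Concluding remarks

One linear optimization, one stochastic gradient and one exchange per round suffice for a convergence gap of order $T^{-1/2}$. Our guarantees hold in expectation, for losses fixed in advance, and the proof does not cover adaptive adversaries. Proposition 3(b) matches Theorem 1, up to a logarithmic factor, when $d$ is near $T^{2/3}$. We do not determine the minimax rate for every combination of $d$, $T$ and $\rho$.

## A Proof of Theorem 1

Translating $\mathcal K$ and the losses translates all decisions and changes neither the gap nor $w$. We may therefore assume $0\in\mathcal K$, so that $\|x\|\le D$ on $\mathcal K$. We complete the last block with zero losses and zero estimates. There are $N=\lceil T/B\rceil$ blocks, and $N-1\le T/B$.

Define $\Phi(u)=\mathbb E\min_{v\in\mathcal K}\langle u+\sigma\xi,v\rangle$ and $\Lambda=D/(2\sigma)$. The choice of $\sigma$ gives

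$$\Lambda BG\le D/200,\qquad \Lambda B\beta\le1/200. \tag{3}$$

**Lemma 1.** *The function $\Phi$ is concave and $D$-Lipschitz. Its gradient is $\mu$, which is $\Lambda$-Lipschitz. Moreover $\Phi(0)=-\sigma w$ and $\Phi(u)\le\min_{o\in\mathcal K}\langle u,o\rangle$.*

*Proof.* The function $z\mapsto\min_v\langle z,v\rangle$ is concave and $D$-Lipschitz, with gradient $\mathcal O(z)$ almost everywhere. Taking expectations gives the first claim and $\nabla\Phi=\mu$. Pinsker's inequality gives

$$\mathrm{TV}(\varphi_u,\varphi_{u'})\le\|u-u'\|/(2\sigma). \tag{4}$$

Under a maximal coupling, the two oracle answers differ with at most this probability, and by at most $D$. So $\mu$ is $\Lambda$-Lipschitz. The last two claims follow from the symmetry of $\xi$ and from taking $v=o$. ∎

**Lemma 2.** *Suppose the inputs of a tracker have norm at most $2G$. In every round, each agent's value is within $6\tau G$ of the sum of the averaged inputs of all earlier rounds. It changes only between epochs, and then by at most $6\tau G$.*

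*Proof.* We have $|C_\tau|\le1$ on $[-1,1]$. If $\rho<1$ and $y=1/(1-\rho)$, then

$$C_\tau(y)\ge\tfrac12\big(y+\sqrt{y^2-1}\big)^\tau\ge\tfrac12(1+\sqrt\rho)^\tau\ge\tfrac12\,2^{\tau\sqrt\rho}\ge2\sqrt n .$$

Thus $Q(W)$ preserves averages and $\|Q(W)-J\|_2\le1/(2\sqrt n)$. This also holds for $\rho=1$. Consequently

$$\|(I-J)Z^{e+1}\|_F\le\frac{\|(I-J)Z^e\|_F+2\tau G\sqrt n}{2\sqrt n}.$$

By induction $\|(I-J)Z^e\|_F\le2\tau G$, so every row of $Z^e$ is within $2\tau G$ of the average row. The average row is the sum of the averaged inputs up to epoch $e-2$. It omits at most $2\tau$ earlier rounds and changes by at most $2\tau G$ per epoch. Both claims follow. ∎

**Lemma 3.** *Let $X=X(\mathcal P,u)$, where $\mathcal P$ has center $c$ and $\|u-c\|\le\sigma/2$.*

*(a) We have $\|\mathbb EX-\mu(u)\|\le D/m$ and $\mathbb E\|X-\mu(u)\|^2\le4D^2/m$.*

*(b) Let $X'$ be defined likewise from $c',u'$ with $\|u'-c'\|\le\sigma/2$, and put $r=(\|c-c'\|+\|u-u'\|)/\sigma$. There is a coupling with $\mathbb E\|X-X'\|\le5Dr+2D/m$.*

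*Proof.* (a) We have $\mathbb E\omega_\ell=1$, $\mathbb E\omega_\ell v_\ell=\mu(u)$ and $\mathbb E\omega_\ell^2=e^{\|u-c\|^2/\sigma^2}\le1.3$. With $\bar\omega=\frac1m\sum_\ell\omega_\ell$, write

$$X-\mu(u)=A+R,\qquad A=\frac1m\sum_\ell\omega_\ell(v_\ell-\mu(u)),\qquad R=(1-\bar\omega)(X-\mu(u)).$$

Then $\mathbb EA=0$, $\mathbb E\|A\|^2\le1.3D^2/m$ and $\mathbb E(1-\bar\omega)^2\le0.3/m$. Since $\|X-\mu(u)\|\le D$,

$$\big(\mathbb E\|X-\mu(u)\|^2\big)^{1/2}\le(\sqrt{1.3}+\sqrt{0.3})D/\sqrt m\le1.7D/\sqrt m .$$

Cauchy-Schwarz now gives $\mathbb E\|R\|\le1.7\sqrt{0.3}\,D/m\le D/m$, which bounds the bias.

(b) We may assume $r\le1$. Couple each pair $(z_\ell,z'_\ell)$ maximally, independently over $\ell$. For one pair, let $\chi=\min\{\omega,\omega'\}\mathbf 1\{z=z'\}$. Since $\chi v=\chi v'$,

$$\omega(v-\mu(u))-\omega'(v'-\mu(u'))=(\omega-\chi)(v-\mu(u))-(\omega'-\chi)(v'-\mu(u'))+\chi(\mu(u')-\mu(u)).$$

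Hence $\mathbb E\|A-A'\|\le2D(1-\mathbb E\chi)+\|\mu(u)-\mu(u')\|$. Next,

$$\mathbb E\chi=\int\min\{\varphi_c,\varphi_{c'}\}\min\Big\{\frac{\varphi_u}{\varphi_c},\frac{\varphi_{u'}}{\varphi_{c'}}\Big\}\ge\int\varphi_u\exp\Big(-\Big|\ln\frac{\varphi_u}{\varphi_{u'}}\Big|-\Big|\ln\frac{\varphi_c}{\varphi_{c'}}\Big|\Big).$$

Let $(b,b')$ be either $(u,u')$ or $(c,c')$. Then $\ln(\varphi_b/\varphi_{b'})(z)=\langle b-b',z-\frac{b+b'}2\rangle/\sigma^2$ and $\|u-\frac{b+b'}2\|\le\sigma$. Under $\varphi_u$, this logarithm therefore has mean absolute value at most $2\|b-b'\|/\sigma$. Using $e^{-x}\ge1-x$, we get $1-\mathbb E\chi\le2r$. Finally, by Lemma 1,

$$\mathbb E\|X-X'\|\le2\|\mu(u)-\mu(u')\|+4Dr+\mathbb E\|R\|+\mathbb E\|R'\|\le5Dr+2D/m.\qquad∎$$

The next lemma measures the gain from overshooting. It is the usual potential argument for a growing regularizer, with the negative terms kept.

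**Lemma 4.** *Let $\psi:\mathbb R^d\to\mathbb R$ be convex with $\Lambda$-Lipschitz gradient, $\psi(0)=0$ and $\nabla\psi(0)=0$. For any vectors $h^1,\dots,h^B$, put $p^s=\sum_{r<s}h^r$ and $\delta^s=-\nabla\psi(p^s/\gamma_s)$. Then*

$$\sum_{s=1}^B\langle h^s,\delta^s\rangle\le-\frac12\psi(2p^{B+1})+2\Lambda\sum_{s=1}^B\|h^s\|^2-\frac1{8B\Lambda}\sum_{s=1}^B\|\delta^s\|^2 .$$

*Proof.* Let $\Psi_s(p)=\gamma_s\psi(p/\gamma_s)$ for $0\le s\le B$. Smoothness and $\gamma_s\ge1/4$ give

$$\langle h^s,\delta^s\rangle\le\Psi_s(p^s)-\Psi_s(p^{s+1})+2\Lambda\|h^s\|^2 .$$

Put $q=p^s/\gamma_s$. Bounding $\psi(p^s/\gamma_{s-1})$ from below by the tangent at $q$ gives

$$\Psi_{s-1}(p^s)-\Psi_s(p^s)\ge(\gamma_s-\gamma_{s-1})\big(\langle\nabla\psi(q),q\rangle-\psi(q)\big)\ge\frac1{4B}\cdot\frac{\|\delta^s\|^2}{2\Lambda}.$$

The last step is the case $b=0$ of the inequality

$$\psi(b)\ge\psi(q)+\langle\nabla\psi(q),b-q\rangle+\|\nabla\psi(b)-\nabla\psi(q)\|^2/(2\Lambda)$$

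for smooth convex functions [15, Theorem 2.1.5]. Combine the first two displays and sum over $s$. The potentials telescope, with $\Psi_0(0)=0$ and $\gamma_B=1/2$. ∎

**Notation for one block.** Bars on $g$ and $h$ denote network averages, and $\Theta_k=\sum_{t\le(k-1)B}\bar g^t$. Fix $k\ge2$ and index the rounds of block $k$ by $s$. Set

$$\varepsilon=\tau/B,\qquad y=\mu(\Theta_k),\qquad p^s=\sum_{r<s}\bar h^r,\qquad\delta^s=\mu(\Theta_k+p^s/\gamma_s)-y .$$

Note that $1/m\le\varepsilon\le1$. We use two $\sigma$-fields.

- $\mathcal F_k$ is generated by the coins and seeds of earlier blocks, and by the vectors $\xi$ of the pools *used* in earlier blocks. We write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$.
- $\mathcal H_k$ is generated by $\mathcal F_k$, all anchor pools $\mathcal P_{j,k}$, and all coins and seeds of block $k$.

The vectors $\Theta_k$, $\theta_{j,k}$ and $\theta_{j,k-1}$ are $\mathcal F_k$-measurable. Given $\mathcal F_k$, the pools of block $k$ are independent, with centers $\theta_{j,k-1}$. The block tracker receives only anchor gradients, so every $u_j^s$ and $\delta^s$ is $\mathcal H_k$-measurable. The vectors $\xi$ of the pools $\mathcal P'_{j,k}$ are independent of $\mathcal H_k$.

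**Lemma 5.** *For all agents $i,j$ and all $s$:*

*(a) $\mathbb E_k\|y_j-y\|^2\le5D^2\varepsilon$.*

*(b) $\|\mathbb E[x_j^s\mid\mathcal H_k]-y-\delta^s\|\le2D\varepsilon$ and $\mathbb E[\|x_j^s-y-\delta^s\|^2\mid\mathcal H_k]\le5D^2\varepsilon$.*

*(c) $\|\mathbb E[\phi(x_i^s)-\phi(x_j^s)\mid\mathcal H_k]\|\le6LD\varepsilon$ for every fixed $L$-Lipschitz map $\phi$ on $\mathcal K$, scalar or vector valued.*

*Proof.* By Lemma 2, $\|\theta_{j,k}-\Theta_k\|\le6\tau G$ for every $k$, and $\|p_j^s-p^s\|\le6\tau G$. Hence $\|\theta_{j,k}-\theta_{j,k-1}\|\le14BG$ and $\|p_j^s\|\le8BG$. Every target is thus within $46BG\le\sigma/2$ of its pool's center. So Lemma 3 applies to the anchors given $\mathcal F_k$, and to the decisions given $\mathcal H_k$.

Also $\|u_j^s-\Theta_k-p^s/\gamma_s\|\le30\tau G$. By Lemma 1, both $\|\mu(u_j^s)-y-\delta^s\|$ and $\|\mu(\theta_{j,k})-y\|$ are at most $0.15D\varepsilon$. Lemma 3(a) then bounds the bias by $1.15D\varepsilon$ and the mean squares by $(2.15)^2D^2\varepsilon$. This proves (a) and (b).

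For two agents, the centers differ by at most $12\tau G$ and the targets by at most $60\tau G$. Lemma 3(b) with $r\le0.72\varepsilon$ couples the conditional laws of $x_i^s$ and $x_j^s$ at mean distance at most $5.6D\varepsilon$. The expression in (c) depends only on these two laws, so (c) follows. ∎

**Lemma 6.** *For every $k\ge2$,*

$$\mathbb E_k\sum_s\frac1n\sum_j\langle\nabla f_j^s(x_j^s),x_j^s\rangle\le\mathbb E_k\Phi(\Theta_{k+1})-\Phi(\Theta_k)+13HD\tau .$$

*Proof.* Let $P=\sum_s\bar g^s$ and $p=p^{B+1}$, and define

$$\psi(q)=\Phi(\Theta_k)+\langle y,q\rangle-\Phi(\Theta_k+q).$$

By Lemma 1, $\psi$ satisfies the hypotheses of Lemma 4, and $\delta^s=-\nabla\psi(p^s/\gamma_s)$. Put

$$S=\sum_s\mathbb E_k\|\delta^s\|^2,\qquad V=\sum_s\frac1n\sum_j\mathbb E_k\|x_j^s-y\|^2,\qquad Y=\frac Bn\sum_j\mathbb E_k\|y_j-y\|^2 .$$

Lemma 5 gives

$$V\le2S+10D^2\tau,\qquad Y\le5D^2\tau. \tag{5}$$

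The coins and seeds of round $s$ are independent of the history up to and including that round's decisions. Given this history, $g_j^s$ has mean $\nabla f_j^s(x_j^s)$ and $h_j^s$ has mean $\nabla f_j^s(y_j)$. The left side of the lemma therefore equals $\mathbb E_k\langle P,y\rangle+I$, where

$$I=\mathbb E_k\sum_s\frac1n\sum_j\langle\nabla f_j^s(x_j^s),x_j^s-y\rangle .$$

Since $\langle P,y\rangle=\Phi(\Theta_{k+1})-\Phi(\Theta_k)+\psi(P)$, it remains to show $I+\mathbb E_k\psi(P)\le13HD\tau$.

*Bounding $I$.* Replacing $\nabla f_j^s(x_j^s)$ by $\nabla f_j^s(y)$ costs at most $\beta V$. The losses are fixed in advance, so $\nabla f_j^s(y)$ is $\mathcal F_k$-measurable. Lemma 5(b) yields

$$I\le\sum_s\mathbb E_k\langle\nabla F^s(y),\delta^s\rangle+2GD\tau+\beta V .$$

The vector $\delta^s$ is determined before the coins and seeds of round $s$. Hence

$$\sum_s\mathbb E_k\langle\nabla F^s(y)-\bar h^s,\delta^s\rangle=\sum_s\frac1n\sum_j\mathbb E_k\langle\nabla f_j^s(y)-\nabla f_j^s(y_j),\delta^s\rangle\le\frac\beta2(Y+S).$$

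Apply Lemma 4 to the vectors $\bar h^s$, which have norm at most $2G$. With (3), this gives

$$I\le-\frac12\mathbb E_k\psi(2p)+\frac{GD}{25}-25\beta S+\frac\beta2(Y+S)+2GD\tau+\beta V. \tag{6}$$

*Bounding $\psi(P)$.* By convexity and smoothness,

$$\psi(P)\le\tfrac12\psi(2p)+\tfrac12\psi(2(P-p))\le\tfrac12\psi(2p)+\Lambda\|P-p\|^2 .$$

Each increment $\bar g^s-\bar h^s$ has norm at most $2G$. Its conditional mean has norm at most $\frac\beta n\sum_j\|x_j^s-y_j\|$. So $P-p$ is the sum of a martingale with second moment at most $4BG^2$ and a drift with second moment at most $2B\beta^2(V+Y)$. Thus $\mathbb E_k\|P-p\|^2\le8BG^2+4B\beta^2(V+Y)$, and (3) gives

$$\mathbb E_k\psi(P)\le\frac12\mathbb E_k\psi(2p)+\frac{GD}{25}+\frac\beta{50}(V+Y). \tag{7}$$

When we add (6) and (7), the terms $\psi(2p)$ cancel. By (5),

$$I+\mathbb E_k\psi(P)\le(-25+2.54)\beta S+12.8\,\beta D^2\tau+2GD\tau+0.08\,GD\le13HD\tau.\qquad∎$$

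**Proof of Theorem 1.** Fix an agent $i$. The map $x\mapsto\langle\nabla f_j^s(x),x\rangle$ is $H$-Lipschitz on $\mathcal K$. By Lemma 5(c), replacing every $x_j^s$ by $x_i^s$ in Lemma 6 costs at most $6HD\tau$ per block.

The first block contributes at most $BGD$ to $\sum_t\langle\nabla F^t(x_i^t),x_i^t\rangle$, and Lemma 1 gives $\Phi(\Theta_2)\ge-\sigma w-2BGD$. Summing over blocks,

$$\mathbb E\sum_t\langle\nabla F^t(x_i^t),x_i^t\rangle\le\mathbb E\Phi(\Theta_{N+1})+\sigma w+3BGD+19HD\tau T/B. \tag{8}$$

We turn to the comparator. Let $\Sigma=\sum_t\nabla F^t(x_i^t)$. By Lemma 1,

$$\min_{o\in\mathcal K}\langle\Sigma,o\rangle\ge\Phi(\Sigma)\ge\Phi(\Theta_{N+1})-D\|\Sigma-\Theta_{N+1}\|. \tag{9}$$

Write $\Sigma-\Theta_{N+1}=\sum_k\Delta_k+M$, where

$$\Delta_k=\sum_{t\in\text{block }k}\frac1n\sum_j\big(\nabla f_j^t(x_i^t)-\nabla f_j^t(x_j^t)\big),\qquad M=\sum_{t\le T}\Big(\frac1n\sum_j\nabla f_j^t(x_j^t)-\bar g^t\Big).$$

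The terms of $M$ are martingale differences with second moment at most $4G^2$, so $\mathbb E\|M\|\le2G\sqrt T$. Also $\Delta_1=0$, because all agents play $x_0$ in the first block.

For $k\ge2$, Lemma 5(c) gives $\|\mathbb E_k\Delta_k\|\le6\beta D\tau$. Lemma 5(b) gives $\mathbb E_k\|x_i^s-x_j^s\|^2\le20D^2\varepsilon$, and so $\mathbb E_k\|\Delta_k\|^2\le20\beta^2D^2B\tau$. Since $\Delta_k$ is $\mathcal F_{k+1}$-measurable, the vectors $\Delta_k-\mathbb E_k\Delta_k$ are martingale differences. Therefore

$$\mathbb E\|\Sigma-\Theta_{N+1}\|\le6\beta D\tau T/B+\beta D\sqrt{20\tau T}+2G\sqrt T\le6H\tau T/B+5H\sqrt{\tau T}. \tag{10}$$

Combining (8), (9) and (10),

$$T\,\mathbb E\,\mathrm{Gap}_i\le100HBw+3HDB+25HD\tau T/B+5HD\sqrt{\tau T}.$$

We have $5\sqrt{\tau T}\le\frac54B+5\tau T/B$, and (1) gives $\frac{17}4D\le11w$. This proves (2).

Finally, let $B_0=\frac12\sqrt{D\tau T/\bar w}$. If $B_0\ge\tau$, then $B_0\le B\le2B_0$, and (2) is at most $(111+60)H\sqrt{D\bar w\tau/T}$. If $B_0<\tau$, then $\sqrt{D\bar w\tau/T}>D/2$, and the trivial bound $\mathrm{Gap}_i\le GD$ suffices. ∎

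## B Proof of Theorem 2

We may assume $B\le T$, since otherwise every agent plays $x_0$ throughout, as in Algorithm 1.

By Lemma 2, $p_i^s$ changes at most $B/\tau$ times in a block, each time by at most $6\tau G$. Its norm is at most $8BG$, and $1/\gamma_s$ decreases within $[2,4]$. Hence in every block

$$\sum_{s\ge2}\|u_i^s-u_i^{s-1}\|\le4\cdot6BG+2\cdot8BG\le0.4\,\sigma. \tag{11}$$

*An ideal process.* Suppose first that each particle moves with probability exactly $a(z)$. The map $z\mapsto u+u'-z$ preserves volume and exchanges $\varphi_u$ with $\varphi_{u'}$. A particle with density $\varphi_u$ therefore has, after the update, density

$$\min\{\varphi_u,\varphi_{u'}\}+(\varphi_{u'}-\varphi_u)_+=\varphi_{u'} .$$

Let $\mathcal F_k$ contain all randomness of earlier blocks. Let $\mathcal H_k$ add the anchor draws, coins and seeds of block $k$. The targets are again $\mathcal H_k$-measurable, and $u_j^1=\theta_{j,k}$. So, given $\mathcal H_k$, the particles of agent $j$ in round $s$ are independent with density $\varphi_{u_j^s}$.

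Parts (a) and (b) of Lemma 5 now follow as before, from Lemma 3(a) with $c=u$. For part (c), couple the particles of two agents maximally. By (4), their decisions are then at mean distance at most $D\|u_i^s-u_j^s\|/(2\sigma)\le0.3D\varepsilon$. Lemma 6 and the proof of Theorem 1 use the samples only through Lemma 5, so the bounds of Theorem 1 hold for the ideal process.

A particle moves with probability $\mathrm{TV}(\varphi_u,\varphi_{u'})$. By (4) and (11), an agent makes at most $0.2m$ moves per block in expectation, and so at most $T/10$ in total.

*The actual process.* In Algorithm 2 a particle moves with probability $\min\{\pi,a(z)\}$. The two processes can thus be coupled to agree until some particle has $a(z)>\pi$.

Put $r=\|u'-u\|/\sigma\le0.4$. In the ideal process, given $\mathcal H_k$, we have $\ln(\varphi_u/\varphi_{u'})(z)=r\zeta+r^2/2$ with $\zeta$ standard normal. Hence $a(z)\le r(\zeta+r/2)_+$. The event $a(z)>\pi$ then requires $\zeta>\kappa-1$, which has probability at most $1/(nT^3)$. There are at most $nmT\le nT^2$ triples of agent, particle and round. So the processes differ with probability at most $1/T$.

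Since $|\mathrm{Gap}_i|\le GD$, the expected gap increases by at most $2GD/T$. An agent makes at most $T$ calls at the starts of blocks, and never more than $mT$ moves. Its expected number of calls is thus at most $T+T/10+m\le2T$.

By (11), an agent inspects at most $0.4\kappa m$ particles per block in expectation. Their indices can be generated by geometric jumps. Each inspection, each update of the running mean and each new sample costs $O(d)$. The expected total is $O(\kappa dT)$. ∎

## C Proof of Proposition 3

In both parts we draw the losses at random in advance. Averaging then gives a fixed sequence with the same bound.

**(a)** Let $R=\lfloor n/4\rfloor$, and let $e$ be a unit vector along a diameter of $\mathcal K$. Divide time into phases of $R$ rounds, with independent uniform signs $\epsilon_k$. In phase $k$, agents at distance at least $R$ from $i$ receive the loss $G\epsilon_k\langle e,\cdot\rangle$. They form at least half of the network. The other agents receive zero.

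The decisions of agent $i$ in phase $k$ are independent of $\epsilon_k$, so its expected loss is zero. Comparing with the better endpoint of the diameter and using Khintchine's inequality,

$$\mathbb E\,\mathrm{Gap}_i\ge\frac{GDR}{4T}\,\mathbb E\Big|\sum_{k\le T/R}\epsilon_k\Big|\ge\frac{GD}{4\sqrt2}\sqrt{\frac RT}.$$

On the cycle $\rho=\Theta(n^{-2})$, so $R=\Theta(\rho^{-1/2})$.

**(b)** Put $M=4q^2$ and $b=\lceil8\ln(2MT)\rceil$. Let $\mathcal K$ be the product of the cube $[-(Mb)^{-1/2},(Mb)^{-1/2}]^{Mb}$ and the probability simplex in $\mathbb R^M$. Then $d=M(b+1)$ and $D=\sqrt6$. Write points as $(z_1,\dots,z_M,y)$ with $z_j\in\mathbb R^b$. The oracle returns vertices, and $x_0$ has cube part zero.

There are $M$ phases of $q$ rounds. The loss in phase $j$ is $\langle e_j,z_j\rangle+\|y\|^2$, where the $e_j$ are independent and uniform in $\{\pm b^{-1/2}\}^b$. The point with $z_j=-e_j/\sqrt M$ for all $j$ and with $y$ uniform minimizes every loss, with value $-\frac1{2q}+\frac1{4q^2}$. So every round has nonnegative regret.

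Call an answer *old* in phase $j$ if it was received before the first feedback of that phase, and count $x_0$ as old. Old points are independent of $e_j$. By Hoeffding's inequality, each has $\langle e_j,z_j\rangle<-1/(4q)$ with probability at most $e^{-b/8}$, and $x_0$ never does. With probability at least $1-MTe^{-b/8}\ge1/2$, this happens for no old point in any phase. Assume this event.

In at least half of the phases, at most $2q$ new answers are received. Consider a decision in such a phase, and let $\alpha$ be its total weight on new answers. Its linear loss is at least $-(1+\alpha)/(4q)$. Its simplex part has mass at least $\alpha$ on at most $2q$ coordinates, so $\|y\|^2\ge\alpha^2/(2q)$. Since $q\ge2$, its regret in that round is at least

$$\frac1{2q}\Big(\frac{1-\alpha}2+\alpha^2\Big)-\frac1{4q^2}\ge\frac7{32q}-\frac1{4q^2}\ge\frac3{32q}.$$

The expected average regret is therefore at least $3/(128q)$. Since $T=4q^3$ and $d=\Theta(q^2\log q)$, this is $\Omega((d/\log d)^{1/4}T^{-1/2})$. ∎
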